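\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist{nosep}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Learned Duals via Reflections and Majority Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinitz, Im, Lavastida, Moseley and Vassilvitskii proved that dual prices for minimum-weight bipartite perfect matching can be learned from past instances and then used to solve new instances faster. Their theorem has three parts: making a predicted dual feasible, optimizing from it, and learning it.

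We give a short proof of the whole theorem. For feasibility, we subtract the violation of each edge from both of its endpoints. One convexity inequality shows that this never increases the $\ell_1$ error, where the original argument lost a factor of three. For optimization, we use a counting argument of Chen, Silwal, Vakilian and Zhang. For learning, we write prices in unary, which turns the sample median into a majority vote and leaves only a calculation about a biased coin. No approximation algorithm, uniform convergence theorem, regret bound or discrete convex analysis is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

When many similar instances of a problem must be solved, it is natural to start each computation from a guess based on the earlier ones. Dinitz et al.~\cite{DILMV} gave an end-to-end analysis of this practice for minimum-weight perfect matching (MWPM) in bipartite graphs. Their guess is a vector $\hat y$ of dual prices, and its error on an instance with costs $c$ is its $\ell_1$ distance from an optimal dual $y^*(c)$. They answer three questions.

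\begin{enumerate}
\item[(i)] \textbf{Feasibility.} How can $\hat y$ be made feasible without adding much error?
\item[(ii)] \textbf{Optimization.} How does a feasible dual with small error save time?
\item[(iii)] \textbf{Learnability.} How many sample instances are needed to find a nearly best $\hat y$?
\end{enumerate}

The original answers use an approximation algorithm for a covering linear program, a dual ascent analysis, and a pseudo-dimension bound proved by counting cells of hyperplane arrangements. Our aim is to answer each question from first principles in a paragraph or two.

\subsection{Our Contributions}

We reprove the main result of~\cite{DILMV}, which is stated there informally as Theorem~1 and formally as Theorem~3. The graph has $n$ vertices and $m$ edges. As in that paper, costs and optimal duals are integers of absolute value at most $C$.

\begin{theorem}[Informal]\label{thm:informal}
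Let $\eta=\|\hat y-y^*(c)\|_1$ be the error of an integer prediction $\hat y$.
\begin{itemize}
\item One pass over the edges turns $\hat y$ into a feasible dual with error at most $\eta$.
\item From that dual, one maximum cardinality matching and at most $\min\{\eta,n\}$ shortest path computations give an optimal matching.
\item The coordinate-wise median of the optimal duals of $\tilde O(C^2n^2)$ samples has nearly minimum expected error.
\end{itemize}
\end{theorem}

The corresponding bounds in~\cite{DILMV} are error $3\eta$, time $\tilde O(m\sqrt n\min\{\eta,\sqrt n\})$, and $\tilde O(C^2n^3)$ samples. The better time and sample bounds are already known~\cite{CSVZ,KBTV}; our contribution is the proof. It uses two textbook subroutines, the algorithms of Hopcroft--Karp and Dijkstra, and its only probabilistic tool is Markov's inequality. Table~\ref{tab:compare} compares it with the simplest proof that we can assemble from the literature. The gain is in the first and third steps.

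\begin{table}[ht]
\centering\small
\begin{tabular}{lp{0.42\textwidth}p{0.32\textwidth}}
\toprule
Step & Earlier argument & This paper\\
\midrule
Feasibility & Covering LP, its dual LP, a path-growing algorithm, a half-integral dual certificate, triangle inequality~\cite{DILMV} & Convexity of $|a-t|+|b-t|$\\[3pt]
Optimization & Count the initially tight edges~\cite{CSVZ} & The same\\[3pt]
Learning & Regret theorem for online gradient descent, online-to-batch theorem, rounding lemma~\cite{KBTV} & Majority of $s$ coin tosses, Markov's inequality\\
\bottomrule
\end{tabular}
\caption{What each step of the proof needs.}\label{tab:compare}
\end{table}

\subsection{Related Work}

\textbf{Restoring Feasibility:} Sakaue and Oki~\cite{SO} repair a prediction by shifting all prices equally, and Yavlovich et al.~\cite{YAMWY} recompute the prices on one side from those on the other. Both rules are simple, but both can multiply the $\ell_1$ error by $\Omega(n)$, so they do not replace the repair step of~\cite{DILMV}. The update we use is an old one. It is the reflection step of Motzkin and Schoenberg~\cite{MS}, which is known not to increase the \emph{Euclidean} distance to any feasible point. It is also the largest step allowed in the greedy covering algorithm of Koufogiannakis and Young~\cite{KY}, which extends that of Bar-Yehuda and Even~\cite{BE}, and our $\ell_1$ inequality can also be derived from the potential function in~\cite{KY}. We have not seen this update applied to predicted duals.

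\smallskip\noindent
\textbf{Warm-Started Matching:} Chen, Silwal, Vakilian and Zhang~\cite{CSVZ} showed that a good feasible dual already has a large matching among its tight edges, so that few augmentations remain. They bound the number of augmentations by the $\ell_0$ error. Section~\ref{sec:opt} is their argument, phrased in terms of total slack, together with the classical augmentation step~\cite{EK,Tom}. We claim no novelty there. Sakaue and Oki~\cite{SO} obtain a bound in terms of the $\ell_\infty$ error from a convergence theorem for L-convex minimization.

\smallskip\noindent
\textbf{Learning Predictions:} Khodak, Balcan, Talwalkar and Vassilvitskii~\cite{KBTV} were the first to reach $O((nC/\eps)^2\log(1/p))$ samples for accuracy $\eps$ and failure probability $p$. Their proof is short given two theorems of online learning, and it yields a fractional vector that must be rounded. We get the same bound directly for the median, which is integral and is the estimator used in~\cite{DILMV}. For flows, Polak and Zub~\cite{PZ} avoid pseudo-dimension by a union bound over all integer predictions. For duals this would replace the term $n\log n$ of~\cite{DILMV} by $n\log C$, which is weaker for large $C$. Our ingredients are standard: the unary embedding of $\ell_1$ into the Hamming cube is folklore, and we analyze majority votes as one does for classification on a finite domain~\cite{DGL}.

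\subsection{Roadmap}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:main} contains the proof. Appendix~\ref{app} treats two details of the statement in~\cite{DILMV}: the range of the optimal duals, and a logarithmic factor in the worst-case running time.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation:} Throughout, $G=(V,E)$ is a bipartite graph with sides $L$ and $R$ that has a perfect matching, so $m\ge n/2$. The costs are $c\in\{0,\dots,C\}^E$. A \emph{dual} is any vector $y\in\R^V$, and its \emph{value} is $\sum_v y_v$. The \emph{slack} of an edge $ij$ is $\sigma_y(ij)=c_{ij}-y_i-y_j$, and the edge is \emph{tight} if its slack is zero. A dual is \emph{feasible} if no slack is negative, and \emph{optimal} if it has maximum value among feasible duals.

\smallskip\noindent
\textbf{Optimality:} Every perfect matching $M$ and every dual $y$ satisfy
\begin{equation}\label{eq:slack}
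\sum_{e\in M}\sigma_y(e)=c(M)-\sum_{v\in V}y_v .
\end{equation}
So the value of a feasible dual is at most the cost of any perfect matching. If $y$ is feasible and all edges of $M$ are tight, then equality holds and both $M$ and $y$ are optimal.

\smallskip\noindent
\textbf{Subroutines:} A maximum cardinality bipartite matching can be found in $O(m\sqrt n)$ time~\cite{HK}. Shortest paths from a set of sources in a digraph with nonnegative lengths can be found in $O(m+n\log n)$ time by Dijkstra's algorithm~\cite{FT}.

\smallskip\noindent
\textbf{Learning Model:} The graph is fixed and $c$ is drawn from an unknown distribution $\cD$. A fixed solver assigns to each $c$ an integer optimal dual $y^*(c)\in[-B,B]^V$, where $B$ is a known positive integer. The proof in~\cite[Section~3.3.2]{DILMV} takes $B=C$. We allow any $B$, and show in Appendix~\ref{app:range} that such a hypothesis is necessary. The expected error of a prediction is
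\[
\cL(y)=\E_{c\sim\cD}\,\|y-y^*(c)\|_1 .
\]

\section{Min-Weight Perfect Matching from Learned Duals}\label{sec:main}

The formal statement is as follows.

\begin{theorem}\label{thm:main}
Let $\eps>0$ and $p\in(0,1)$.
\begin{enumerate}
\item[(a)] Given $c$ and $\hat y\in\Z^V$, one can compute in $O(m+n)$ time a feasible integer dual $\hat y'$ with $\|\hat y'-y^*(c)\|_1\le\eta$, where $\eta=\|\hat y-y^*(c)\|_1$.
\item[(b)] From $\hat y'$ one can compute a minimum-weight perfect matching in time
\[
O\big(m\sqrt n+(m+n\log n)\min\{\eta,n\}\big).
\]
\item[(c)] From $O\big((nB/\eps)^2(1+\log(1/p))\big)$ independent samples of $\cD$ one can compute $\hat y\in\Z^V$ such that $\cL(\hat y)\le\min_{y\in\R^V}\cL(y)+\eps$ with probability at least $1-p$.
\end{enumerate}
\end{theorem}

Let us check that this gives the result of~\cite{DILMV}. For $B=C$, part (c) is within their bound of $O((nC/\eps)^2(n\log n+\log(1/p)))$ samples. Since $\min\{\eta,n\}\le\sqrt n\min\{\eta,\sqrt n\}$, the time in (b) is
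\begin{equation}\label{eq:time}
\tilde O\big(m\sqrt n\cdot\min\{1+\eta,\sqrt n\}\big),
\end{equation}
which is their bound, written so that it also makes sense for $\eta=0$. No logarithm is hidden in~\eqref{eq:time} when $m\ge n\log n$; for sparser graphs see Appendix~\ref{app:log}. Finally, take $\eps=1$ and $p=1/n$, and let $\alpha=\min_y\cL(y)$. Then $\min\{\eta,n\}$ has expectation at most $\min\{\alpha+2,n\}$ over the samples and a fresh instance. So after $\tilde O(B^2n^2)$ samples the expected running time is~\eqref{eq:time} with $\alpha$ in place of $\eta$.

The next three subsections prove (a), (b) and (c).

\subsection{Reflecting in the Violated Constraints (Feasibility)}\label{sec:feas}

If an edge is violated by $r$, we lower \emph{each} of its endpoints by $r$. This reflects $y$ in the hyperplane $y_i+y_j=c_{ij}$.

\begin{algorithm}[H]
\caption{One-Pass Repair}\label{alg:reflect}
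\begin{algorithmic}[1]
\Procedure{Reflect}{$G,c,y$}
\For{each edge $ij\in E$, in any order}
\State $r\gets y_i+y_j-c_{ij}$
\If{$r>0$} $(y_i,y_j)\gets(y_i-r,\;y_j-r)$
\EndIf
\EndFor
\State \Return $y$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reflect}
On input $\hat y$, Algorithm~\ref{alg:reflect} returns a feasible dual $\hat y'$ with $\|\hat y'-z\|_1\le\|\hat y-z\|_1$ for every feasible dual $z$.
\end{lemma}

\begin{proof}
Each edge is satisfied once it has been processed, and it stays satisfied because prices never rise. Now consider one update, and put $a=y_i-z_i$ and $b=y_j-z_j$ just before it. Since $z_i+z_j\le c_{ij}$, we have $0<r\le a+b$. The function $g(t)=|a-t|+|b-t|$ is convex and $g(0)=g(a+b)$, so $g(r)\le g(0)$. That is, the update does not increase $\|y-z\|_1$.
\end{proof}

The algorithm takes linear time and preserves integrality, so the choice $z=y^*(c)$ proves Theorem~\ref{thm:main}(a).

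\subsection{Counting the Missing Edges (Optimization)}\label{sec:opt}

We match as many vertices as possible along tight edges, and then add the missing edges one at a time by the Hungarian method.

\begin{algorithm}[H]
\caption{Matching from a Feasible Dual}\label{alg:match}
\begin{algorithmic}[1]
\Procedure{Match}{$G,c,y$}
\State $M\gets$ a maximum cardinality matching of tight edges\label{line:hk}
\While{$M$ is not perfect}
\State Update $y$ and $M$ by Lemma~\ref{lem:step}
\EndWhile
\State \Return $M$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The step in the loop is classical~\cite{EK,Tom}. We include its proof for completeness.

\begin{lemma}\label{lem:step}
Given a feasible integer dual $y$ and a non-perfect matching $M$ of tight edges, one can find in $O(m+n\log n)$ time another such dual and a matching of $|M|+1$ edges that are tight for it.
\end{lemma}

\begin{proof}
Direct every edge from $L$ to $R$ with length equal to its slack, and give each edge of $M$ an additional reverse arc of length $0$. Let $d(v)$ be the distance to $v$ from the unmatched vertices of $L$. Some unmatched vertex of $R$ is reachable, because the symmetric difference of $M$ with a perfect matching contains an augmenting path. Let $P$ be a simple shortest path to such a vertex, and let $D$ be its length. The only arc leaving a matched vertex of $R$ goes to its partner, so $P$ is an augmenting path.

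Put $h(v)=\min\{d(v),D\}$. Then $h(v)-h(u)$ is at most the length of each arc $uv$, with equality along $P$. Subtract $h$ from the prices on $L$ and add it to the prices on $R$. For $i\in L$ and $j\in R$, the slack of $ij$ becomes $\sigma_y(ij)+h(i)-h(j)\ge0$. This is zero on $M$, where arcs of length $0$ run both ways, and it is zero on $P$. Augment $M$ along $P$.
\end{proof}

\begin{lemma}\label{lem:count}
Started from a feasible integer dual $y$, Algorithm~\ref{alg:match} returns a minimum-weight perfect matching after at most $\min\{\|y-y^*(c)\|_1,\,n/2\}$ iterations.
\end{lemma}

\begin{proof}
Each iteration adds an edge, so there are at most $n/2$ of them. The output $M^*$ is tight for a feasible dual. Hence it is optimal and $c(M^*)=\sum_v y^*_v(c)$. Applying~\eqref{eq:slack} to the \emph{initial} dual $y$ gives
\[
\sum_{e\in M^*}\sigma_y(e)=\sum_{v\in V}\big(y^*_v(c)-y_v\big)\le\|y-y^*(c)\|_1 .
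\]
These slacks are nonnegative integers, so all but at most $\|y-y^*(c)\|_1$ edges of $M^*$ were tight at the start. The matching of line~\ref{line:hk} is therefore short of perfect by at most that many edges.
\end{proof}

Line~\ref{line:hk} takes $O(m\sqrt n)$ time, so the two lemmas with $y=\hat y'$ prove Theorem~\ref{thm:main}(b).

\subsection{The Median as a Majority Vote (Learning)}\label{sec:learn}

The learner draws an odd number $s$ of samples $c_1,\dots,c_s$ and returns the coordinate-wise median $\hat y$ of $y^*(c_1),\dots,y^*(c_s)$. This is an integer vector, and finding it takes $s$ calls to the solver and $O(ns)$ further time. The next theorem gives Theorem~\ref{thm:main}(c).

\begin{theorem}\label{thm:learn}
If $s\ge(4nB/\eps)^2(1+2\ln(1/p))$, then $\cL(\hat y)\le\min_{y\in\R^V}\cL(y)+\eps$ with probability at least $1-p$.
\end{theorem}

\begin{proof}
Let $Q=\{-B,\dots,B\}^V$. In each coordinate, $\cL$ is linear between consecutive integers and grows away from $[-B,B]$, so its minimum is attained in $Q$. Encode $y\in Q$ by the $N=2nB$ bits
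\[
\mathbf 1[y_v>t],\qquad v\in V,\quad t\in\{-B,\dots,B-1\}.
\]
The $\ell_1$ distance between two points of $Q$ is the number of bits in which they differ, and each bit of $\hat y$ is the majority of the corresponding bits of the $s$ sampled duals.

Bit $b$ of $y^*(c)$ is a coin whose likelier value has probability $(1+\gamma_b)/2$ for some $\gamma_b\in[0,1]$. Call the other value \emph{wrong}, breaking ties arbitrarily. For $y\in Q$, bit $b$ contributes $(1-\gamma_b)/2$ to $\cL(y)$, plus $\gamma_b$ if it is wrong in $y$. Hence
\begin{equation}\label{eq:excess}
\cL(\hat y)-\min_y\cL(y)\;\le\sum_{b\text{ wrong in }\hat y}\gamma_b .
\end{equation}
There are $2^s$ outcomes of $s$ tosses of coin $b$, and each outcome with a wrong majority has probability at most $\big(\frac{1-\gamma_b}{2}\big)^{s/2}\big(\frac{1+\gamma_b}{2}\big)^{s/2}$. So
\[
\Pr[b\text{ is wrong in }\hat y]\le(1-\gamma_b^2)^{s/2}\le e^{-s\gamma_b^2/2}.
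\]

Let $\delta=\eps/(2N)$, so that $s\delta^2\ge1+2\ln(1/p)$. The bits with $\gamma_b\le\delta$ contribute at most $N\delta=\eps/2$ to the sum in~\eqref{eq:excess}. Since $s\delta^2\ge1$, the function $\gamma e^{-s\gamma^2/2}$ is decreasing for $\gamma\ge\delta$. The expected contribution of the other bits is therefore at most $N\delta e^{-s\delta^2/2}\le p\eps/2$. By Markov's inequality, their contribution exceeds $\eps/2$ with probability at most $p$.
\end{proof}

Different bits may be arbitrarily correlated, since they were combined only by linearity of expectation. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and Future Work}\label{sec:conclusion}

The theorem on learned duals follows from three facts. Reflecting in a violated edge constraint never moves a dual away from a feasible one. The error of a feasible integer dual bounds the number of non-tight edges in an optimal matching. A median is a majority vote at every threshold.

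We have not treated the extension to $b$-matching in~\cite{DILMV}, where the error is a weighted $\ell_1$ norm. The symmetry $g(0)=g(a+b)$ in Lemma~\ref{lem:reflect} fails when the two endpoints have different weights. It would be interesting to find an equally simple integer repair rule for that setting.

\begin{thebibliography}{99}\small

\bibitem{AB} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{BE} R.~Bar-Yehuda and S.~Even. A linear-time approximation algorithm for the weighted vertex cover problem. \emph{J. Algorithms} 2, 1981.

\bibitem{CSVZ} J.~Y. Chen, S.~Silwal, A.~Vakilian and F.~Zhang. Faster fundamental graph algorithms via learned predictions. \emph{ICML}, 2022. arXiv:2204.12055.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

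\bibitem{DILMV} M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley and S.~Vassilvitskii. Faster matchings via learned duals. \emph{NeurIPS}, 2021. Numbering refers to arXiv:2107.09770.

\bibitem{EK} J.~Edmonds and R.~M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{J. ACM} 19, 1972.

\bibitem{FT} M.~L. Fredman and R.~E. Tarjan. Fibonacci heaps and their uses in improved network optimization algorithms. \emph{J. ACM} 34, 1987.

\bibitem{GT} H.~N. Gabow and R.~E. Tarjan. Faster scaling algorithms for network problems. \emph{SIAM J. Comput.} 18, 1989.

\bibitem{HK} J.~E. Hopcroft and R.~M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. \emph{SIAM J. Comput.} 2, 1973.

\bibitem{KBTV} M.~Khodak, M.-F. Balcan, A.~Talwalkar and S.~Vassilvitskii. Learning predictions for algorithms with predictions. \emph{NeurIPS}, 2022. arXiv:2202.09312.

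\bibitem{KY} C.~Koufogiannakis and N.~E. Young. Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost. \emph{Algorithmica} 66, 2013. arXiv:0807.0644.

\bibitem{MS} T.~S. Motzkin and I.~J. Schoenberg. The relaxation method for linear inequalities. \emph{Canad. J. Math.} 6, 1954.

\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. \emph{FOCS}, 2014.

\bibitem{PZ} A.~Polak and M.~Zub. Learning-augmented maximum flow. arXiv:2207.12911, 2022.

\bibitem{SO} S.~Sakaue and T.~Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. \emph{NeurIPS}, 2022. arXiv:2205.09961.

\bibitem{Tom} N.~Tomizawa. On some techniques useful for solution of transportation network problems. \emph{Networks} 1, 1971.

\bibitem{YAMWY} I.~Yavlovich, J.~Agbaria, M.~Mhamed, N.~Weinberger and J.~Yallouz. Learning-augmented scalable linear assignment problem optimization via neural dual warm-starts. arXiv:2605.09382, 2026.

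\end{thebibliography}

\appendix

\section{Two Details of the Original Statement}\label{app}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Range of the Optimal Duals}\label{app:range}

On a complete bipartite graph one can take $B=C$. Given an integer optimal dual, add a constant on $L$ and subtract it on $R$ so that $\max_{j\in R}y_j=0$. Feasibility gives $y_i\le C$ for $i\in L$. Each edge $ij$ of an optimal matching is tight, so $y_i=c_{ij}-y_j\ge0$ and $y_j=c_{ij}-y_i\ge-C$.

On any graph one can take $B=nC$, as also noted in~\cite{SO}. To see this, run Algorithm~\ref{alg:match} from $y=0$. A step of Lemma~\ref{lem:step} moves each price by at most $D$. It raises the value by at least $D$, because the changes cancel on matched pairs, vanish on unmatched vertices of $L$, and equal $D$ at the end of $P$. The value never exceeds $nC$, so all prices stay in $[-nC,nC]$.

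Bounded costs alone do not give the sample bound of~\cite{DILMV}, which is $O(C^2n^3\log n)$ for constant $\eps$ and $p$. The bound on $y^*(c)$ used in their proof must therefore be read as a hypothesis of their theorem.

\begin{proposition}
Let $G$ be a cycle of large even length $n$. For every choice of optimal duals $y^*(\cdot)$, learning with $\eps=1$ and $p=1/3$ requires $\Omega(C^2n^4)$ samples.
\end{proposition}

\begin{proof}
Let $k(v)$ be the number of edges on a shortest path from a fixed vertex to $v$, and put $z_v=(-1)^{k(v)+1}C\lceil k(v)/2\rceil$. Define costs $c^0=0$ and $c^1_{ij}=z_i+z_j\in\{0,C\}$. For each of them some dual is tight on all edges. Every edge lies in a perfect matching, so by~\eqref{eq:slack} every optimal dual is tight on all edges. Hence, for some real $t$,
\[
\Lambda:=\|y^*(c^1)-y^*(c^0)\|_1=\sum_v\big|C\lceil k(v)/2\rceil-t\big|=\Omega(Cn^2).
\]
Let $\gamma=2/\Lambda$. For $a\in\{0,1\}$, let $\cD_a$ give probability $\frac12+\gamma$ to $c^a$ and the rest to $c^{1-a}$. Under $\cD_a$, the triangle inequality gives $\cL(y)\ge\cL(y^*(c^a))+2\gamma\|y-y^*(c^a)\|_1$. A successful output is thus within $\Lambda/4$ of $y^*(c^a)$, and so determines $a$. Telling apart coins of bias $\frac12\pm\gamma$ with probability $2/3$ takes $\Omega(\gamma^{-2})$ tosses~\cite[Lemma~5.1]{AB}.
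\end{proof}

\subsection{The Logarithm in the Worst Case}\label{app:log}

The running time is stated with $\tilde O$ in Theorems~1 and~13 of~\cite{DILMV}, and that is the form proved there. Their Theorem~3 prints it with $O$. Our bound gives this form directly when $m\ge n\log n$. For sparser graphs it also holds, on a word RAM whose words hold integers of size polynomial in $nC$.

After line~\ref{line:hk} of Algorithm~\ref{alg:match} we know the number $k\le\eta$ of remaining iterations. If $k\le\sqrt n$, we continue. Since $m+n\log n=O(m\sqrt n)$, the total time is $O(m\sqrt n(1+k))$, as required. Otherwise $\eta>\sqrt n$, and it suffices to discard the prediction and solve the instance in $O(mn)$ time.

If $\log_2C\le\sqrt n$, the $O(m\sqrt n\log(nC))$ algorithm of Gabow and Tarjan~\cite{GT} for MWPM does this. If not, the word length is $w>\sqrt n$. The structure of P\u{a}tra\c{s}cu and Thorup~\cite{PT} supports insertion, deletion and successor queries on $n$ words in $O(1+\log n/\log w)=O(1)$ time. Run Algorithm~\ref{alg:match} from $y=0$ with this structure as Dijkstra's priority queue. The keys are (distance, vertex) pairs, which fit in a word because prices stay in $[-nC,nC]$. Each iteration now takes $O(m)$ time, for a total of $O(mn)$.

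\end{document}
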